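# ON THE FAILURE OF THE LOCAL MAXIMUM PRINCIPLE FOR A SCALAR PROCESS WITH CONCAVE DECISION COST

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Butkovskii [2] proposed that an optimal decision of a discrete-time process is a local maximum point of the Hamiltonian. Arimoto [1] showed that this is false by minimizing $\sum(2x_t^2-u_t^2)$ over two stages, with $x_{t+1}=x_t+u_t$, $|u_t|\le1$ and $x_0=0$. The maximum principle does hold under directional convexity [1], [3], [4]. Without convexity, an approximate principle holds on a fixed time interval as the step size tends to zero; see Mordukhovich and Shvartsman [5], [6]. These results do not tell how long the exact local principle survives in a nonconvex process, or how often it fails afterwards.

We ask these two questions for Arimoto's example, with the weight 2 replaced by $q>0$ and the decision interval by $[-\rho,1-\rho]$. When $q(N-1)<1$, the cost of $N$ stages is strictly concave in each decision, and the local principle holds. This is the mechanism of exact concave penalties, which goes back to Raghavachari [7]. We shall see that the principle can survive for exponentially many more stages, and that the answer depends on the arithmetic of $\rho$.

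Section 2 states the problem for the same scalar process, with a smooth uniformly convex state cost and a smooth uniformly concave decision cost. In Section 4 we determine, as $q\to0$, the threshold at which the principle first fails for some initial state. For irrational $\rho$, and for every $\rho$ if the costs are quadratic, it is given with a sharp constant by the discrepancy of the multiples of $\rho$ modulo 1.

Sections 5 and 6 concern initial states in a fixed unit interval. For irrational $\rho$, failures recur with bounded gaps, however small $q$ is. We also find all $\rho$ and $x_0$ for which some $q>0$ preserves the principle for every horizon. For irrational $\rho$ with bounded partial quotients and small $q$, the long-run frequency of failure lies between $e^{-C/q}$ and $e^{-c/q}$. Section 7 gives explicit asymptotics for the quadratic example.

Rotations of the circle are familiar in problems whose decisions are restricted to two values. Hajek [8] proved optimality properties of the resulting sequences, and Güntürk [9] used discrepancy estimates in one-bit quantization. Here the intermediate decisions are admissible, and the discrepancy decides when they must be used. The number-theoretic results quoted from [10]–[14] are not new.

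## 2. PROBLEM STATEMENT

Fix $0<\rho<1$ and $q>0$.

**Problem 1.** Given a horizon $N$ and $x_0\in\mathbb R$, minimize

$$J(N;x_0,u)=\sum_{t=0}^{N-1}\big[q\varphi(x_t)-\chi(u_t)\big]$$

subject to $x_{t+1}=x_t+u_t$ and $u_t\in U=[-\rho,1-\rho]$.

The following conditions are assumed throughout.

**Condition 1.** $\varphi\in C^2(\mathbb R)$, $0<a\le\varphi''\le b$, and $\varphi(-\frac12)=\varphi(\frac12)$.

**Condition 2.** $\chi\in C^2(U)$ and $\chi''>0$.

The equality in Condition 1 can always be arranged by translating $x$. By the *quadratic case* we mean $\varphi(x)=x^2$, $\chi(u)=u^2$. After the variables are halved, the example of [1] is the quadratic case with $\rho=\frac12$, $q=2$, $N=2$, $x_0=0$.

Optimal sequences exist by compactness. As in [1], the Hamiltonian and the adjoint variable along a sequence are

$$H_t(v)=-q\varphi(x_t)+\chi(v)+p_t(x_t+v),\qquad p_t=-q\sum_{s=t+1}^{N-1}\varphi'(x_s).$$

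**Definition.** A stage $t$ of an optimal sequence is a *failure* if $u_t$ is not a local maximum point of $H_t$ on $U$. A decision is *extreme* if it is an endpoint of $U$. A sequence is extreme if all its decisions are.

## 3. PRELIMINARY FORMULATIONS

The letters $c,C$ denote positive constants which depend only on $\rho,\varphi,\chi$ and may change from line to line. Put

$$I=[-\tfrac12,\tfrac12],\qquad \theta=\min(\rho,1-\rho),\qquad w_t=u_t+\rho\in[0,1],$$

$$\kappa=\chi(1-\rho)-\chi(-\rho),\qquad \psi(w)=\chi(-\rho)+\kappa w-\chi(w-\rho).$$

The function $\psi$ is strictly concave, vanishes at 0 and 1, and satisfies $\psi(w)\ge c\min(w,1-w)$. Define the positive numbers

$$\sigma_0=\psi'(0),\qquad \sigma_1=-\psi'(1),\qquad \sigma=\min(\sigma_0,\sigma_1),$$

$$\gamma=\varphi'(\tfrac12)-\varphi'(-\tfrac12),\qquad K=2\sigma/\gamma .$$

In the quadratic case $\psi(w)=w(1-w)$ and $K=1$.

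Up to a term independent of $u$, the cost $J$ equals

$$E(u)=\sum_{t=0}^{N-1}\big[q\varphi(x_t)+\psi(w_t)\big]-\kappa x_N .$$

With $\lambda_t=-p_t-\kappa$ we have $\partial E/\partial w_t=\psi'(w_t)+\lambda_t=-H_t'(u_t)$, and

$$\lambda_{t-1}-\lambda_t=q\varphi'(x_t),\qquad \lambda_{N-1}=-\kappa. \tag{3.1}$$

Hence an optimal sequence satisfies

$$w_t<1\ \Rightarrow\ \lambda_t\ge-\sigma_0,\qquad w_t>0\ \Rightarrow\ \lambda_t\le\sigma_1. \tag{3.2}$$

If $H_t'(u_t)\ne0$, optimality forces $u_t$ to be extreme and a strict local maximum point of $H_t$. If $H_t'(u_t)=0$, then $u_t$ is the unique *minimum* point of the strictly convex function $H_t$. Thus

$$t\text{ is a failure}\iff \lambda_t=-\psi'(w_t). \tag{3.3}$$

In particular, every stage with an interior decision is a failure.

Let $L=\lfloor1/\theta\rfloor+2$. Suppose that an optimal sequence has extreme decisions and states in $I$ on a stretch of at least $L$ consecutive stages. Any $L$ consecutive stages of the stretch use both extreme decisions, since otherwise the state would leave $I$. By (3.1) and (3.2),

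$$-\sigma_0-Cq\le\lambda_t\le\sigma_1+Cq\quad\text{throughout the stretch.} \tag{3.4}$$

Next define the unnormalized discrepancy and its running maximum by

$$D_n=\sup_A\big|\#\{0\le j<n:\ j\rho\in A\}-n|A|\big|,\qquad \Delta_N=\max_{n\le N}D_n,$$

where $A$ ranges over the arcs of $\mathbb R/\mathbb Z$. Translating or reflecting the points does not change $D_n$. Also $D_n\le n$ and $|D_{n+1}-D_n|\le1$. We use three known facts.

- **(D1)** $\Delta_N\ge c\log N$ for every $\rho$ (Schmidt [10]).
- **(D2)** If $\rho$ is irrational, then $D_n=o(n)$. If its partial quotients are also bounded, then $D_n\le C\log(n+1)$ [11, Chapter 2].
- **(D3)** $D_Q\le2$ if $Q$ is the denominator of a convergent of the irrational number $\rho$ (see [13, Section 4]).

Let $\langle x\rangle$ be the representative of $x$ modulo 1 in $[-\frac12,\frac12)$, and put

$$\bar\varphi(x)=\varphi(\langle x\rangle)=\min_{k\in\mathbb Z}\varphi(x+k),\qquad \mu=\int_I\varphi,\qquad \Phi_n(x)=\sum_{j=0}^{n-1}\bar\varphi(x-j\rho).$$

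The symbol $\Phi_n'$ means the right derivative $\sum_{j<n}\varphi'(\langle x-j\rho\rangle)$. Finally, for a Lipschitz function $F$ of period 1, set

$$\|F\|=\sup_{y\in\mathbb R,\ 0<w<1}\frac{|F(y+w)-F(y)|}{\psi(w)} .$$

This seminorm satisfies $c\operatorname{osc}F\le\|F\|\le C\operatorname{Lip}F$, where $\operatorname{osc}F=\sup F-\inf F$.

## 4. SHORTEST HORIZON OF FAILURE

**Theorem 1.** *Assume that $\rho$ is irrational or that the costs are quadratic. For every $\varepsilon\in(0,1)$ there is $q_0>0$ such that the following hold for $q<q_0$ and all $N$.*

i) *If $q\Delta_N\le(1-\varepsilon)K$, no optimal sequence has a failure, whatever the initial state.*

ii) *If $q\Delta_N\ge(1+\varepsilon)K$, there is an $x_0\in I$ for which every optimal sequence has an interior decision, and hence a failure.*

**Proof.** We use Lemmas 1 and 2, which are proved below. Let $B_N(x_0)$ be the minimum of $E$ over the extreme sequences.

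i) By Lemmas 1(b) and 2(b), for small $q$ there is $\eta>0$ such that the functions $\bar B_n$ of Lemma 2 satisfy

$$\|\bar B_n\|\le q\max_{k\le N}\|\Phi_k\|+C\sqrt q\le1-\eta\qquad(n<N).$$

Since $x_{t+1}=x_t-\rho+w_t$, Lemma 2(a) gives, for every admissible sequence,

$$E(u)-B_N(x_0)\ge\eta\sum_t\psi(w_t). \tag{4.1}$$

Every optimal sequence is therefore extreme and has cost $B_N(x_0)$. By (4.1), moving one of its decisions inward by $s\le\frac12$ raises $E$ by at least $c\eta s$. Hence $\partial E/\partial w_t\neq0$ for every $t$, and (3.3) excludes failures.

ii) Suppose instead that every $x_0\in I$ admits an extreme optimal sequence. Then the sequence of Lemma 2(c) is optimal for every such $x_0$. Since $N\ge\Delta_N\ge K/q$, the number $T=N-m$ of that lemma exceeds $L$ for small $q$.

Inequality (3.4) holds for $0\le t<T$, and $|\lambda_{T-1}|\le C\sqrt q$. For $1\le n<T$,

$$\lambda_{T-1-n}-\lambda_{T-1}=q\Phi_n'\big(x_0-(T-n)\rho\big).$$

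As $x_0\in I$ is arbitrary, we obtain

$$-\sigma_0-C\sqrt q\le q\Phi_n'\le\sigma_1+C\sqrt q$$

everywhere. Lemma 1(b) now gives $q\Delta_{T-1}\le(1+\varepsilon/2)K$ for small $q$. But $q\Delta_N\le q\Delta_{T-1}+q(m+1)$ and $q(m+1)\le C\sqrt q$. This contradicts the hypothesis. ∎

Let $N(q)$ be the least horizon at which some optimal sequence, from some initial state, has a failure. Theorem 1, (D1) and $\Delta_{N+1}\le\Delta_N+1$ give the following.

**Corollary.** *Under the assumption of Theorem 1, $N(q)$ is finite for small $q$, and*

$$\lim_{q\to0}q\,\Delta_{N(q)}=K.$$

We turn to the two lemmas.

**Lemma 1.** (a) *For every $\rho$, $\|\Phi_n\|\le CD_n$.*

(b) *Under the assumption of Theorem 1, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n$,*

$$\min(\sup\Phi_n',-\inf\Phi_n')\ge(\gamma/2-\varepsilon)D_n-C_\varepsilon,\qquad \|\Phi_n\|\le(1/K+\varepsilon)D_n+C_\varepsilon .$$

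**Proof.** Put $S_n(x)=\sum_{j<n}\langle x-j\rho\rangle$. We first recall a known identity (see [12], [13]):

$$\sup S_n=-\inf S_n=D_n/2. \tag{4.2}$$

Indeed, $S_n$ has slope $n$ and a jump $-1$ at each point $j\rho+\frac12$, counted with multiplicity, so its oscillation is $D_n$. Away from the jumps, $S_n((n-1)\rho-x)=-S_n(x)$.

Let $r$ be Lipschitz, of period 1 and of mean zero. Integration by parts gives $r(x)=-\int_0^1\langle x-z-\frac12\rangle r'(z)\,dz$. Therefore

$$\Big|\sum_{j<n}r(x-j\rho)\Big|\le\frac{D_n}2\int_0^1|r'| . \tag{4.3}$$

By Condition 1 and the definition of $\gamma$, the function $r_0(x)=\varphi'(\langle x\rangle)-\gamma\langle x\rangle$ is of this kind. Since $\Phi_n'(x)=\gamma S_n(x)+\sum_{j<n}r_0(x-j\rho)$, part (a) follows.

Let $\rho$ be irrational. The sums in (4.3) are bounded in $n$ for a trigonometric polynomial of mean zero. Subtracting from $r$ such a polynomial whose derivative is close to $r'$ in $L^1$ improves the bound (4.3) to $\varepsilon D_n+C_\varepsilon$. Applied to $r_0$ and to $\bar\varphi-\mu$, this gives the first assertion of (b), together with

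$$\operatorname{Lip}\Phi_n\le(\gamma/2+\varepsilon)D_n+C_\varepsilon,\qquad \operatorname{osc}\Phi_n\le\varepsilon D_n+C_\varepsilon .$$

Treating separately the values of $w$ near 0 or 1 and the remaining values, we have for every $\varepsilon'>0$

$$\|F\|\le(1/\sigma+\varepsilon')\operatorname{Lip}F+C_{\varepsilon'}\operatorname{osc}F .$$

The second assertion follows on choosing first $\varepsilon'$ and then $\varepsilon$ small.

It remains to treat the quadratic case with $\rho=P/Q$ in lowest terms. Here $r_0=0$, so the first assertion follows from (4.2). For a suitable $\xi$,

$$\Phi_Q(x)=\text{const}+\langle Q(x-\xi)\rangle^2/Q .$$

We have $|\langle y+v\rangle^2-\langle y\rangle^2|\le\psi(|\langle v\rangle|)$. Concavity and monotonicity of $\psi$ on $[0,\frac12]$ give $\psi(|\langle Qw\rangle|)\le Q\psi(w)$. Thus $\|\Phi_Q\|\le1$. Since $\Phi_{kQ+j}=k\Phi_Q+\Phi_j$ and $D_Q=1$, we obtain $D_n=n/Q+O(1)$ and $\|\Phi_n\|\le D_n+O(1)$. ∎

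**Lemma 2.** *For every $\rho$ and $q$ there are an integer $1\le m\le C(1+q^{-1/2})$ and functions $\bar B_n$ of period 1 with the following properties.*

(a) *Every admissible sequence satisfies*

$$E(u)-B_N(x_0)\ge\sum_{t=0}^{N-1}\big[\psi(w_t)+\bar B_{N-t-1}(x_{t+1})-\bar B_{N-t-1}(x_t-\rho)\big].$$

(b) *$\operatorname{Lip}\bar B_n\le Cqm$ for $n\le m$, and $\bar B_{m+k}(x)=q\Phi_k(x)+\bar B_m(x-k\rho)$ for $k\ge0$.*

(c) *If $x_0\in I$ and $T=N-m\ge1$, some extreme sequence of cost $B_N(x_0)$ has $x_t=\langle x_0-t\rho\rangle$ for $1\le t\le T$, and $|\lambda_{T-1}|\le Cqm$.*

**Proof.** Dynamic programming gives

$$B_0(x)=-\kappa x,\qquad B_{n+1}(x)=q\varphi(x)+\min\{B_n(x-\rho),B_n(x+1-\rho)\}. \tag{4.4}$$

Put $G_n(x)=B_n(x+1)-B_n(x)$ and $g(x)=\varphi(x+1)-\varphi(x)$, so that $g'\ge a$ and $g(-\frac12)=0$. With $z^\pm=\max(\pm z,0)$, equation (4.4) gives

$$G_0=-\kappa,\qquad G_{n+1}(x)=qg(x)+G_n(x-\rho)^+-G_n(x+1-\rho)^- . \tag{4.5}$$

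By induction, for $n\ge1$ the function $G_n$ is continuous and increases strictly from $-\infty$ to $+\infty$. Let $\xi_n$ be its zero. Then

$$\bar B_n(x)=\min_{k\in\mathbb Z}B_n(x+k)$$

is attained when $x+k\in[\xi_n,\xi_n+1]$, and

$$B_n(x)-\bar B_n(x)=\sum_{i\ge1}G_n(x-i)^++\sum_{i\ge0}G_n(x+i)^- .$$

This difference is nondecreasing on $[\xi_n,\infty)$ and nonincreasing on $(-\infty,\xi_n+1]$. Let $0\le w\le1$. Comparing $y+w$ with $y$ if $y\ge\xi_n$, and with $y+1$ otherwise, we get

$$B_n(y+w)-\min\{B_n(y),B_n(y+1)\}\ge\bar B_n(y+w)-\bar B_n(y). \tag{4.6}$$

Since $B_0$ is linear, (4.6) also holds for $n=0$ if we put $\bar B_0=0$. Part (a) follows by inserting (4.4) and (4.6) into the identity

$$E(u)-B_N(x_0)=\sum_t\big[q\varphi(x_t)+\psi(w_t)+B_{N-t-1}(x_{t+1})-B_{N-t}(x_t)\big].$$

Induction in (4.5) also gives

$$G_n(x)^-\le\Big(|\kappa|-q\sum_{j<n}g\big(x+j(1-\rho)\big)\Big)^+\qquad(x\ge-\tfrac12),$$

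$$G_n(x)^+\le\Big(|\kappa|-q\sum_{j<n}|g(x-j\rho)|\Big)^+\qquad(x\le-\tfrac12).$$

At $x=-\frac12$ both sums are at least $a\theta n(n-1)/2$. Let $m$ be the least positive integer with $qa\theta m(m-1)\ge2|\kappa|$. For $n\ge m$ we then have $\xi_n=-\frac12$, so $\bar B_n=B_n$ on $I$.

If $x\in I$, one of the two successors in (4.4) is $\langle x-\rho\rangle$, and for $n\ge m$ it attains the minimum. Hence $\bar B_{n+1}(x)=q\bar\varphi(x)+\bar B_n(x-\rho)$ for $n\ge m$. This proves the formula in (b) and the assertion about the states in (c).

For $n\ge1$, the function $\bar B_n$ is an infimum of functions with second derivative at most $qnb$. Thus $\bar B_n(x)-qnbx^2/2$ is concave, and periodicity gives

$$\bar B_n(y+w)-\bar B_n(y)\ge-qnb\,w(1-w)/2 .$$

Replacing $(y,w)$ by $(y+w,1-w)$ gives the corresponding upper bound. Hence $\operatorname{Lip}\bar B_n\le qnb/2$.

Finally, freeze the last $m$ decisions of the sequence in (c). Let $F(x)$ be their cost from the state $x$, including the terminal term. Then $F\ge\bar B_m$, with equality at $x_T$. Therefore $|\lambda_{T-1}|=|F'(x_T)|\le\operatorname{Lip}\bar B_m$. ∎

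## 5. ARBITRARILY LONG HORIZONS

**Theorem 2.** *Let $\rho$ be irrational and $q>0$. There is an integer $R$ such that, for every $N$ and $x_0\in I$, any $R$ consecutive stages of an optimal sequence contain an interior decision. If $\rho$ has bounded partial quotients, one can take $R\le e^{C(1+1/q)}$.*

**Proof.** We first bound the states. Suppose that the maximum of $x_0,\dots,x_{N-1}$ occurs at $t\ge1$. Then $w_{t-1}>0$, and either $w_t<1$ or $t=N-1$. By (3.1) and (3.2), $q\varphi'(x_t)\le C$. The minimum is treated in the same way, so

$$|x_t|\le M=C(1+1/q)\qquad(0\le t\le N). \tag{5.1}$$

Consider a stretch of extreme decisions. If $x_t>\frac12$, the pattern $(w_{t-1},w_t)=(1,0)$ is impossible. Indeed, exchanging these decisions replaces $x_t$ by $x_t-1$, changes no other state, and lowers the cost.

Consequently, a state above $\frac12$ in the stretch is either followed by upward steps to the end of the stretch, or preceded by downward steps from its beginning. The symmetric statement holds below $-\frac12$. By (5.1), deleting $\lceil2M/\theta\rceil+1$ stages at each end leaves a middle part whose states lie in $I$.

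Suppose that this part has at least $L$ stages. Since $\rho$ is irrational, $x_t=\langle x_t\rangle$ there with at most one exception. By (3.1) and (3.4),

$$|\Phi_n'(x_t)|\le M'=(\sigma_0+\sigma_1)/q+C \tag{5.2}$$

whenever $t-1,\dots,t+n-1$ belong to the middle part.

By Lemma 1(b) and (D1), there are $n\le e^{C(1+1/q)}$ and $y$ with $\Phi_n'(y)>M'+1$. We may assume $b\ge1$. Since $\Phi_n'(x)-nbx$ is nonincreasing, $\Phi_n'>M'$ on $[y-1/(nb),y]$.

By (D2) there is $k$ with $D_k<k/(nb)$. Any $k$ consecutive states of the middle part visit this interval modulo 1. In view of (5.2), the middle part has at most $n+k+L$ stages. For bounded partial quotients, (D2) permits $k\le Cn^2$. ∎

**Theorem 3.** *Let $0<\rho<1$ and $x_0\in I$. The following are equivalent.*

i) *For some $q>0$, no optimal sequence from $x_0$, of any horizon, has a failure.*

ii) *The same holds for every sufficiently small $q>0$.*

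iii) *$\rho$ is rational, say $\rho=P/Q$ in lowest terms, and $\sum_{j=0}^{Q-1}\varphi'(\langle x_0-j/Q\rangle)=0$.*

**Proof.** Clearly ii) implies i). Assume i). By Theorem 2, $\rho=P/Q$. All optimal sequences are extreme, so the sequences of Lemma 2(c) are optimal. Along them $\lambda_0-\lambda_{kQ}=qk\Phi_Q'(x_0)$ for $kQ<N-m$. As $N$ is arbitrary, (3.4) forces $\Phi_Q'(x_0)=0$, which is iii).

Assume iii). The function $\Phi_Q$ has period $1/Q$ and is strictly convex between consecutive points of $\frac12+\mathbb Z/Q$. Its right derivative therefore vanishes only at its global minimum points. Along any admissible sequence, $z_t=\Phi_Q(x_t)-\Phi_Q(x_0)$ is nonnegative, and $z_0=0$.

Put $k_n=\lfloor(n-m)^+/Q\rfloor$. By Lemma 2(b), for small $q$ and all $n$,

$$\|\bar B_n-qk_n\Phi_Q\|\le C\sqrt q\le\tfrac12 .$$

Since $\Phi_Q(x_t-\rho)=\Phi_Q(x_t)$, Lemma 2(a) gives

$$E(u)-B_N(x_0)\ge\frac12\sum_t\psi(w_t)+q\sum_{t=0}^{N-1}k_{N-t-1}(z_{t+1}-z_t).$$

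The last sum equals $\sum_{t=1}^{N-1}(k_{N-t}-k_{N-t-1})z_t$, which is nonnegative. Thus (4.1) holds with $\eta=\frac12$ for every $N$, and failures are excluded as before. ∎

## 6. FREQUENCY OF FAILURE

Theorem 1 concerns only the first failure, and leaves open whether later ones occur in dense clusters. For bounded partial quotients we show that their total number is an exponentially small fraction of $N$.

**Theorem 4.** *Let $\rho$ be irrational with bounded partial quotients. There are $q_0,c,C>0$ such that, for $q<q_0$, $x_0\in I$ and every $N$, the number $Z$ of failures of any optimal sequence satisfies*

$$e^{-C/q}N-1\le Z\le e^{-c/q}N .$$

**Proof.** The lower bound follows from Theorem 2.

For the upper bound put $n=\lfloor e^{c_1/q}\rfloor$. By (D2) and Lemma 1(a), we can fix $c_1>0$ so that, for small $q$,

$$q\Delta_n\le K/2,\qquad q\|\Phi_j\|\le\tfrac12\quad(j\le n). \tag{6.1}$$

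If $N\le n$, Theorem 1 gives $Z=0$. Let $N>n$, and put

$$\ell=\lfloor n^{1/4}\rfloor,\qquad \delta=n^{-1/2},\qquad d_t=\min(w_t,1-w_t)+\operatorname{dist}(x_t,I).$$

Divide the stages into consecutive windows of length $\ell$, leaving fewer than $\ell$ stages over. Call a window *good* if the sum of $d_t$ over it is at most $\delta$.

By Lemma 3 below, at most $CN/(q^2n\delta)$ windows are not good. By Lemma 4, a good window contains at most $C\ell^{1-c}$ failures. Hence

$$Z\le CN\ell^{-c}+\frac{CN\ell}{q^2n\delta}+\ell\le CN\big(\ell^{-c}+q^{-2}n^{-1/4}\big).$$

This is the required bound for small $q$. ∎

The remaining two lemmas keep the assumptions and notation of this proof.

**Lemma 3.** $\sum_{t<N}d_t\le CN/(q^2n)$.

**Proof.** For any admissible sequence and any block of $j\le n$ stages beginning at $s$, telescoping gives

$$\sum_{t=s}^{s+j-1}\bar\varphi(x_t)-\Phi_j(x_s)=\sum_{t=s}^{s+j-1}\big[\Phi_{s+j-t-1}(x_{t+1})-\Phi_{s+j-t-1}(x_t-\rho)\big].$$

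The mean of $\Phi_j$ is $j\mu$, so (6.1) implies $q|\Phi_j-j\mu|\le C$. Summing over at most $2N/n$ blocks and using (6.1) again, we get

$$\Big|q\sum_{t<N}\bar\varphi(x_t)-qN\mu\Big|\le\frac{CN}n+\frac12\sum_{t<N}\psi(w_t).$$

Apply this both to the optimal sequence and to the extreme sequence with $x_t=\langle x_0-t\rho\rangle$ for $1\le t\le N$. Comparing their costs, and using (5.1) for the terminal term, we find that the optimal sequence satisfies

$$\sum_{t<N}\Big[\tfrac12\psi(w_t)+q(\varphi-\bar\varphi)(x_t)\Big]\le\frac{CN}n+\frac Cq .$$

For $x>\frac12$ we have $(\varphi-\bar\varphi)(x)\ge g(x-1)\ge a(x-\frac12)$, and similarly for $x<-\frac12$. Each term on the left is therefore at least $cq\,d_t$. As $N>n$, the lemma follows. ∎

**Lemma 4.** *For small $q$, a good window $W$ contains at most $C\ell^{1-c}$ failures.*

**Proof.** In $W$, every decision has $w_t\le\delta$ or $w_t\ge1-\delta$. The substitution $(x,u)\mapsto(-x,-u)$ replaces $\rho$ by $1-\rho$ and exchanges these two cases. It therefore suffices to count the failures with $w_t\le\delta$, which we call *lower failures*.

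Let $P_k/Q_k$ be the convergents of $\rho$. For odd $k$ put $e_k=P_k-Q_k\rho$, so that $0<e_k<\frac12$. Since the partial quotients are bounded,

$$c\le Q_ke_k\le1-c,\qquad 2\le Q_{k+2}/Q_k\le C. \tag{6.2}$$

Fix an odd $k$ with $Q=Q_k\le\ell$, and write $e=e_k$. Since $e\ge c/\ell$ and $\delta\le\ell^{-2}$, we have $\delta\le e/10$ for small $q$.

If $j,j+Q\in W$, there is an integer $\nu_j$ such that

$$|x_{j+Q}-x_j-\nu_j-e|\le\delta. \tag{6.3}$$

Both states are within $\delta$ of $I$, so $\nu_j\le0$. Call $j$ a *crossing* if $\nu_j<0$. At a crossing,

$$\tfrac12-e-2\delta\le x_j\le\tfrac12+\delta .$$

Modulo 1, the states in $W$ stay within $\delta$ of an orbit of the rotation by $-\rho$. Hence, by (D3), if $Q'\le\ell$ is the denominator of a convergent, any $Q'$ consecutive stages of $W$ contain at most

$$Q'(e+5\delta)+2 \tag{6.4}$$

crossings.

We claim that *if $t$ is a lower failure and $t-Q,\ t+Q+1\in W$, then $[t-Q,t+1]$ contains a crossing.* Suppose that it does not. Subtracting consecutive instances of (6.3) gives $|w_{t\pm Q}-w_t|\le2\delta$. Thus $w_{t\pm Q}<1$, and $\lambda_{t\pm Q}\ge-\sigma_0$ by (3.2). By (3.3), $\lambda_t\le-\sigma_0+C\delta$. Therefore

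$$\lambda_{t-Q}-2\lambda_t+\lambda_{t+Q}\ge-C\delta .$$

On the other hand, (3.1), (6.2) and (6.3) give

$$\lambda_{t-Q}-2\lambda_t+\lambda_{t+Q}=q\sum_{j=t-Q+1}^{t}\big[\varphi'(x_j)-\varphi'(x_{j+Q})\big]\le-qaQ(e-\delta)\le-cq .$$

Since $\delta/q\to0$, this is a contradiction for small $q$, and the claim is proved.

Let $A_k$ be the largest number of lower failures in $Q_k$ consecutive stages of $W$. Let $i\ge1$, and consider $Q'=Q_{k+2i}\le\ell$ consecutive stages of $W$. The first $Q$ and the last $Q+1$ of them contain at most $2A_k+1$ lower failures. By the claim, every other lower failure among them lies in $[j-1,j+Q]$ for some crossing $j$ among these stages. Each such interval accounts for at most $A_k+2$ lower failures. From (6.4) we obtain

$$\frac{A_{k+2i}+2}{Q_{k+2i}}\le\Big(Q_ke_k+5Q_k\delta+\frac{4Q_k}{Q_{k+2i}}\Big)\frac{A_k+2}{Q_k}.$$

By (6.2) and $Q_k\delta\le1/\ell$, we can fix $i$ so that, for small $q$, the factor in parentheses is at most a constant $\beta<1$.

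Start from $(A_1+2)/Q_1\le3$ and iterate as long as the denominator does not exceed $\ell$. By (6.2), at least $c\log\ell-C$ steps are possible. The final index $k$ thus satisfies $A_k/Q_k\le C\ell^{-c}$. Covering $W$ by at most $2\ell/Q_k$ intervals of $Q_k$ stages completes the proof. ∎

**Remark.** Theorem 4 determines the order $1/q$ of the exponent. The best constants $c$ and $C$ are not determined here.

## 7. THE QUADRATIC EXAMPLE

We return to the minimization of $\sum(qx_t^2-u_t^2)$ with $u_t\in[-\rho,1-\rho]$. The Corollary says that $q\Delta_{N(q)}\to1$ as $q\to0$, for every $\rho$.

*Rational $\rho$.* If $\rho=P/Q$ in lowest terms, then $D_n=n/Q+O(1)$, so

$$N(q)\sim Q/q .$$

*The golden section.* Let $\tau=(1+\sqrt5)/2$ and $\rho=1/\tau$. Ramshaw [12] proved that $\limsup D_n/\log n=1/(5\log\tau)$; see also [13, Section 6]. It follows that

$$\liminf_{q\to0}\,q\log N(q)=5\log\tau .$$

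The lower bound comes from the Corollary. For the upper bound, take horizons $N_j$ along which $\Delta_N/\log N$ tends to its upper limit, and apply Theorem 1 ii) with $q=(1+\varepsilon)/\Delta_{N_j}$. Thus the local principle holds for every initial state up to the horizon $\tau^{(5-o(1))/q}$, whereas concavity in each decision guarantees it only up to about $1/q$.

*Typical $\rho$.* Kesten [14] proved that $\Delta_N/(\log N\log\log N)\to3/\pi^2$ in Lebesgue measure on $0<\rho<1$. We deduce that, as $q\to0$,

$$q\log(1/q)\,\log N(q)\longrightarrow\frac{\pi^2}3\quad\text{in measure.}$$

Indeed, failure at a given horizon is a semialgebraic condition on $(\rho,q)$, so $N(q)$ is measurable in $\rho$. The Corollary then gives $q\Delta_{N(q)}\to1$ in measure. For

$$N_\pm=\Big\lfloor\exp\frac{(1\pm\varepsilon)\pi^2}{3q\log(1/q)}\Big\rfloor,$$

Kesten's theorem gives $q\Delta_{N_\pm}\to1\pm\varepsilon$ in measure. Since $\Delta_N$ is nondecreasing, $N_-<N(q)<N_+$ outside a set whose measure tends to zero.

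*The initial state $x_0=0$.* The sum in Theorem 3 iii) equals 0 for odd $Q$ and $-1$ for even $Q$. Hence some $q>0$ preserves the local maximum principle for all horizons if and only if $\rho$ is a rational number with odd denominator. With Arimoto's constraint $-1\le u_t\le1$, every positive weight yields a counter-example at some horizon. With $-1\le u_t\le2$, no sufficiently small weight ever does.
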